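# Extending ADMM so that it remains ADMM on every pair of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an $m$-block extension of the alternating direction method of multipliers (ADMM) *faithful* if it becomes the classical ADMM whenever all but two of the blocks are absent. The direct extension is faithful but can diverge. The little changed ADMM of He is not faithful. We give a faithful method that solves $2m-2$ subproblems per iteration. For every separable convex problem with a saddle point and solvable subproblems, it satisfies the same contraction inequality as two-block ADMM and has an ergodic $O(1/t)$ rate. Its multipliers converge, and the images of its primal iterates under the constraint matrices approach the set of optimal images. We also prove that no faithful, convergent scheme can use fewer subproblems, provided that it follows a fixed list of subproblems and combines their outputs linearly with problem-independent scalars.

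**Keywords:** alternating direction method, separable convex programming, contraction method, symmetric Gauss–Seidel, lower bound

## 1 Introduction

Consider the problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is nonempty, closed and convex, and $A_i\in\mathbb R^{\ell\times n_i}$. For $\beta>0$, its augmented Lagrangian is

$$\mathcal L_\beta(x_1,\dots,x_m,\lambda)=\sum_i\theta_i(x_i)-\lambda^T\Big(\sum_iA_ix_i-b\Big)+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

For $m=2$, ADMM [4] repeats three steps: minimize $\mathcal L_\beta$ in $x_1$, minimize it in $x_2$, and replace $\lambda$ by $\lambda-\beta(\sum_iA_ix_i-b)$. With $v=(A_2x_2,\lambda)$ and $D=\operatorname{diag}(\beta I,\frac1\beta I)$, its iterates satisfy

$$\|v^{k+1}-v^*\|_D^2\le\|v^k-v^*\|_D^2-\|v^k-v^{k+1}\|_D^2,\qquad k\ge1.\tag{1.2}$$

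The direct extension minimizes in $x_1,\dots,x_m$ in turn and then updates $\lambda$. It can diverge for $m=3$ [2], even with identity coefficient matrices [12].

For the constraint $Ax+y+z=b$, He [5] takes the output $(\bar x^k,\bar y^k,\bar z^k,\bar\lambda^k)$ of the direct extension and alters one component:

$$y^{k+1}=\bar y^k+(z^k-\bar z^k),\qquad z^{k+1}=\bar z^k,\qquad \lambda^{k+1}=\bar\lambda^k.\tag{1.3}$$

Say that a block is *absent* if its constraint set is $\{0\}$. One reason given in [5] for regarding (1.3) as a small change is that it returns to ADMM when $z$ is absent. The same holds when $x$ is absent, because only the $x$-subproblem reads $y^{k+1}$. It fails when $y$ is absent: then $y^{k+1}+z^{k+1}=z^k$, so the $x$-subproblem receives an outdated $z$. The direct extension passes all three tests, but need not converge. This suggests a question.

> Is there a convergent extension that is *faithful*, that is, equal to ADMM on **every** pair of blocks when the others are absent? If so, how many subproblems must it solve?

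We show that (1.3) becomes faithful after one more step. Starting from $e^0=0$, set

$$\begin{aligned}c^k&=\bar y^k+(z^k-\bar z^k)+e^k,\\ y^{k+1}&=\operatorname{Argmin}\{\theta_2(y)-(\bar\lambda^k)^Ty+\tfrac\beta2\|y-c^k\|^2\mid y\in\mathcal Y\},\\ e^{k+1}&=c^k-y^{k+1}.\end{aligned}\tag{1.4}$$

A proximal step returns the changed vector to its constraint set $\mathcal Y$. The part of the change that was not accepted is saved for the next iteration. Assuming that a saddle point exists and that the subproblems are solvable, we prove the following for the $m$-block version and every $\beta>0$.

1. It solves $2m-2$ subproblems per iteration. Deleting any block gives the same method for the remaining blocks (Theorem 3.1).
2. It satisfies (1.2), with no damping of the correction (Theorem 3.2). The multipliers converge and the vectors $A_i\bar x_i^k$ approach the set of optimal ones. They converge to one point if that set is a singleton, or if the middle blocks are piecewise linear-quadratic (Theorem 3.3).
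3. It has the ergodic $O(1/t)$ bound of [5], and an $O(1/t)$ bound for the smallest squared residual (Theorems 4.1 and 5.1).
4. Among the linear splitting schemes defined in Section 6, the least number of subproblems of a faithful convergent scheme is exactly $2m-2$ (Corollary 6.1). These schemes may have unlimited memory and coefficients that vary with the iteration.

Two earlier lines of work are closest. Gaussian back substitution [6], of which (1.3) is the unit-step case, allows arbitrary convex blocks. It is not faithful, and its strict contraction is proved for step sizes below one. The symmetric Gauss–Seidel (sGS) variants of ADMM [7, 11] solve some blocks twice, but require those blocks to be linear or quadratic and unconstrained. Our method coincides with an sGS scheme when the repeated blocks are linear and unconstrained (see the Appendix), and it allows them to be arbitrary convex blocks. Saving a remainder as in (1.4) is an idea from Dykstra's algorithm [3].

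Our lower bound is in the spirit of Ryu [10] and Malitsky and Tam [8]. They allow one evaluation per operator and bound the memory from below, whereas we allow any memory and bound the evaluations. Other multi-block variants of ADMM are derived from resolvent splittings in [1, 8].

Section 2 states the variational inequality for (1.1). Section 3 presents the method and proves its contraction property. Sections 4 and 5 give the rates, Section 6 gives the lower bound, and Section 7 concludes.

## 2 The variational inequality characterization

Let $u=(x_1,\dots,x_m)$, $w=(u,\lambda)$, $\theta(u)=\sum_i\theta_i(x_i)$ and $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\mathbb R^\ell$. The saddle points of (1.1) are the points $w^*\in\mathcal W$ such that

$$\theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge0\qquad\forall w\in\mathcal W,\tag{2.1}$$

where $F(w)=(-A_1^T\lambda,\dots,-A_m^T\lambda,\ \sum_iA_ix_i-b)$. They form a product set $\mathcal W^*=\mathcal U^*\times\Lambda^*$. The linear part of $F$ is skew-symmetric, so

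$$(w-\bar w)^TF(w)=(w-\bar w)^TF(\bar w).\tag{2.2}$$

Our standing assumptions are:

* **(A1)** $\mathcal W^*\neq\emptyset$.
* **(A2)** For every $i$ and every *center* $\xi\in\mathbb R^\ell$, the function $\theta_i(x)+\frac\beta2\|A_ix-\xi\|^2$ attains its minimum on $\mathcal X_i$.

Assumption (A2) holds for a block if $A_i$ has full column rank or $\mathcal X_i$ is bounded. We call $A_ix$ the *image* of $x$, and define

$$\mathcal G_i=\{(A_ix,p)\mid x\in\mathcal X_i,\ \ \theta_i(x')-\theta_i(x)\ge p^TA_i(x'-x)\ \ \forall x'\in\mathcal X_i\}.$$

**Lemma 2.1** *If $(a,p),(a',p')\in\mathcal G_i$, then $(p-p')^T(a-a')\ge0$. All minimizers in (A2) have the same image $J_i(\xi)$. The map $J_i$ is nonexpansive and $\mathcal G_i$ is closed.*

**Proof.** Adding the two defining inequalities gives the first claim. It follows that

$$\|a-a'\|\le\|(a+p/\beta)-(a'+p'/\beta)\|.$$

A vector $a$ is the image of a minimizer in (A2) if and only if $(a,\beta(\xi-a))\in\mathcal G_i$. Hence $J_i$ is well defined and nonexpansive, and $\mathcal G_i=\{(a,p)\mid a=J_i(a+p/\beta)\}$ is closed. □

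In terms of images, the solution set is

$$\Omega^*=\Big\{(a_1,\dots,a_m,\lambda)\ \Big|\ \sum_ia_i=b,\ (a_i,\lambda)\in\mathcal G_i\ \ \forall i\Big\}.$$

For $w\in\mathcal W$ we write

$$s_j(w)=b-\sum_{i<j}A_ix_i,\qquad v(w)=(s_2(w),\dots,s_m(w),\lambda),$$

and we put $D=\operatorname{diag}(\beta I,\dots,\beta I,\frac1\beta I)$.

## 3 Contraction property of the proposed method

Choose $x_j^0\in\mathcal X_j$ for $j\ge2$ and $\lambda^0\in\mathbb R^\ell$, and put $e_j^0=0$. Write $a_j^k=A_jx_j^k$ and $\bar a_i^k=A_i\bar x_i^k$.

**The prediction step** is the direct extension of ADMM. It generates $\bar w^k=(\bar u^k,\bar\lambda^k)$ by

$$\bar x_i^k\in\operatorname{Argmin}\{\mathcal L_\beta(\bar x_1^k,\dots,\bar x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)\mid x_i\in\mathcal X_i\},\quad i=1,\dots,m,\tag{3.1a}$$

$$\bar\lambda^k=\lambda^k-\beta\Big(\sum_i\bar a_i^k-b\Big).\tag{3.1b}$$

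**The correction step** sets $\lambda^{k+1}=\bar\lambda^k$, $x_m^{k+1}=\bar x_m^k$ and $e_m^{k+1}=0$. Then, for $j=m-1,\dots,2$,

$$c_j^k=\bar a_j^k+\sum_{i>j}(a_i^k-a_i^{k+1})+e_j^k,\tag{3.2a}$$

$$x_j^{k+1}\in\operatorname{Argmin}\{\theta_j(x)-(\lambda^{k+1})^TA_jx+\tfrac\beta2\|A_jx-c_j^k\|^2\mid x\in\mathcal X_j\},\tag{3.2b}$$

$$e_j^{k+1}=c_j^k-a_j^{k+1}.\tag{3.2c}$$

Problem (3.2b) has the form (A2), with center $c_j^k+\lambda^{k+1}/\beta$. An iteration therefore solves $2m-2$ subproblems of that form. For $m=2$ the method is ADMM.

**Theorem 3.1** *Let $m\ge3$ and let one block be absent. Then the multipliers and the images $\bar a_i^k$ of the other blocks are those generated by (3.1)–(3.2) for the remaining $m-1$ blocks, from the same starting values. In particular, the method is faithful.*

**Proof.** An absent block contributes zero to every sum, and $e_j^k$ is read only by the correction of block $j$. This settles the case of a middle block.

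If block 1 is absent, $x_2^k$ and $e_2^k$ affect nothing except the correction of block 2. That correction can be discarded, and block 2 becomes the first block.

Let block $m$ be absent and suppose that $e_{m-1}^k=0$. Then $c_{m-1}^k=\bar a_{m-1}^k$. The optimality condition of (3.1a) gives $(\bar a_{m-1}^k,\lambda^{k+1})\in\mathcal G_{m-1}$. Therefore

$$a_{m-1}^{k+1}=J_{m-1}(\bar a_{m-1}^k+\lambda^{k+1}/\beta)=\bar a_{m-1}^k,\qquad e_{m-1}^{k+1}=0.$$

By induction, block $m-1$ behaves as a last block. □

### 3.1 Properties of the predictor

Define

$$d_j^k=\bar a_j^k-a_j^k\ \ (j\ge2),\qquad r_i^k=\sum_{j\le i}\bar a_j^k+\sum_{j>i}a_j^k-b,$$

$$p_i^k=\lambda^k-\beta r_i^k=\bar\lambda^k+\beta\sum_{j>i}d_j^k.\tag{3.3}$$

The optimality condition of (3.1a) is

$$\theta_i(x_i)-\theta_i(\bar x_i^k)\ge(p_i^k)^T(A_ix_i-\bar a_i^k)\qquad\forall x_i\in\mathcal X_i.\tag{3.4}$$

Thus $(\bar a_i^k,p_i^k)\in\mathcal G_i$. The sequence that will contract is

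$$v^k=(s_2^k,\dots,s_m^k,\lambda^k),\qquad s_j^k=e_j^k+\sum_{i\ge j}a_i^k .$$

The correction step gives $s_j^{k+1}=e_j^k+\bar a_j^k+\sum_{i>j}a_i^k$ for $2\le j\le m$. Hence

$$s_j^{k+1}-s_j^k=d_j^k,\qquad s_j^{k+1}-s_j(\bar w^k)=r_j^k+e_j^k.\tag{3.5}$$

Finally, put

$$\mu_j^k=-\beta(r_j^k+e_j^k)^Td_j^k,\qquad \mu^k=\sum_{j=2}^m\mu_j^k .$$

**Lemma 3.1** *For all $k\ge0$ and $w\in\mathcal W$,*

$$\begin{aligned}\theta(u)-\theta(\bar u^k)+(w-\bar w^k)^TF(w)\ \ge\ &\tfrac12\big(\|v^{k+1}-v(w)\|_D^2-\|v^k-v(w)\|_D^2\big)\\&+\tfrac12\|v^k-v^{k+1}\|_D^2+\mu^k.\end{aligned}\tag{3.6}$$

**Proof.** Sum (3.4) over $i$ and use (3.3), (3.1b) and (2.2). The left side of (3.6) is then at least

$$\beta\sum_{j=2}^m(d_j^k)^T\sum_{i<j}(A_ix_i-\bar a_i^k)+\frac1\beta(\lambda^{k+1}-\lambda)^T(\lambda^{k+1}-\lambda^k).$$

By (3.5), the inner sum equals

$$s_j(\bar w^k)-s_j(w)=\big(s_j^{k+1}-s_j(w)\big)-(r_j^k+e_j^k).$$

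The lower bound is therefore $(v^{k+1}-v(w))^TD(v^{k+1}-v^k)+\mu^k$, which equals the right side of (3.6). □

### 3.2 Correction and the contractive property

The purpose of (3.2) is to make $\mu^k$ nonnegative. In two-block ADMM this sign comes from comparing two consecutive subproblems of the last block. The correction makes the same comparison available for every middle block.

**Lemma 3.2** *We have $\mu_j^k\ge0$ for $k\ge1$ and $2\le j\le m$. Moreover, $\frac12\|v^0-v^1\|_D^2+\mu^0\ge0$.*

**Proof.** For $k\ge1$,

$$(a_j^k,\ \lambda^k+\beta e_j^k)\in\mathcal G_j,\qquad 2\le j\le m.\tag{3.7}$$

For $j<m$ this is the optimality condition of (3.2b) in iteration $k-1$. For $j=m$ it is (3.4) in that iteration. Compare (3.7) with $(\bar a_j^k,\lambda^k-\beta r_j^k)\in\mathcal G_j$. Lemma 2.1 gives $\beta(e_j^k+r_j^k)^T(a_j^k-\bar a_j^k)\ge0$, which is $\mu_j^k\ge0$.

For $k=0$ we have $e_j^0=0$, $d_j^0=r_j^0-r_{j-1}^0$ and $\lambda^0-\lambda^1=\beta r_m^0$. Thus

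$$\mu^0=-\frac\beta2\Big(\|r_m^0\|^2-\|r_1^0\|^2+\sum_{j=2}^m\|d_j^0\|^2\Big)=\frac\beta2\|r_1^0\|^2-\frac12\|v^0-v^1\|_D^2.\qquad\square$$

**Theorem 3.2** *Let $w^*\in\mathcal W^*$ and $v^*=v(w^*)$. Then $\|v^1-v^*\|_D\le\|v^0-v^*\|_D$, and for $k\ge1$,*

$$\|v^{k+1}-v^*\|_D^2\le\|v^k-v^*\|_D^2-\|v^k-v^{k+1}\|_D^2-2\mu^k,\qquad\mu^k\ge0.\tag{3.8}$$

**Proof.** For $w=w^*$, the left side of (3.6) is nonpositive by (2.1). Apply Lemma 3.2. □

Summing (3.8) gives

$$\sum_{k\ge1}\big(\|v^k-v^{k+1}\|_D^2+2\mu^k\big)\le\|v^0-v^*\|_D^2.\tag{3.9}$$

The remainders $e_j^k$ need not tend to zero. A cluster point of $\{v^k\}$ therefore need not have the form $v(w^*)$, and the usual Fejér argument requires some care.

**Theorem 3.3** *Assume (A1) and (A2), and let $\omega^k=(\bar a_1^k,\dots,\bar a_m^k,\bar\lambda^k)$.*

*(i) The sequence $\{\omega^k\}$ is bounded and $\operatorname{dist}(\omega^k,\Omega^*)\to0$. Also $\sum_iA_i\bar x_i^k\to b$ and $\theta(\bar u^k)\to\theta(u^*)$.*

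*(ii) The sequence $\{\lambda^k\}$ converges to a point of $\Lambda^*$.*

*(iii) The sequence $\{\omega^k\}$ converges to a point of $\Omega^*$ in each of the following cases:*

* *(a) all solutions have the same images $A_ix_i^*$;*
* *(b) for $1<j<m$, the function $\theta_j$ is piecewise linear-quadratic and $\mathcal X_j$ is polyhedral.*

**Proof.** (i) For $k\ge1$ we have $a_m^k=s_m^k$ and

$$a_j^k=J_j\Big(s_j^k-\sum_{i>j}a_i^k+\lambda^k/\beta\Big),\qquad 1<j<m.$$

Together with (3.1), this shows that $a_j^k$, $e_j^k$, $\bar a_i^k$ and $p_i^k$ are fixed Lipschitz functions of $v^k$. They are bounded by Theorem 3.2.

By (3.9), $d_j^k\to0$ and $r_m^k\to0$, so $p_i^k-\bar\lambda^k\to0$. Since each $\mathcal G_i$ is closed, every cluster point of $\{\omega^k\}$ lies in $\Omega^*$. By (2.1) and (3.4),

$$(\lambda^*)^Tr_m^k\le\theta(\bar u^k)-\theta(u^*)\le(\bar\lambda^k)^Tr_m^k+\sum_i(p_i^k-\bar\lambda^k)^T(\bar a_i^k-A_ix_i^*).$$

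Both bounds tend to zero.

(ii) Let $\lambda'$ and $\lambda''$ be cluster points. They lie in $\Lambda^*$ by (i). Fix $u^*\in\mathcal U^*$. By Theorem 3.2, the squared distances from $v^k$ to $v(u^*,\lambda')$ and to $v(u^*,\lambda'')$ both converge. Subtracting them shows that $(\lambda'-\lambda'')^T\lambda^k$ converges. Hence $\lambda'=\lambda''$.

(iii) Case (a) follows from (i) and (ii). Consider case (b). The subdifferential of a proper convex piecewise linear-quadratic function has a graph that is a finite union of polyhedra [9, Proposition 12.30]. Apply this to $\theta_j$ plus the indicator of $\mathcal X_j$. Taking a linear preimage and then a linear image shows that $\mathcal G_j$ is also such a union.

Near a point $P^\infty\in\mathcal G_j$, only the polyhedra containing $P^\infty$ and their constraints active there matter. Consequently,

$$P\in\mathcal G_j\text{ close enough to }P^\infty\quad\Longrightarrow\quad2P-P^\infty\in\mathcal G_j.\tag{3.10}$$

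Let a subsequence of $\{v^k\}$ converge to $v^\infty$. Along it, $\omega^k\to(a^\infty,\lambda^\infty)\in\Omega^*$ and $e_j^k\to e_j^\infty$. By the continuity noted in (i), whenever $k\ge1$ and $v^k$ is near $v^\infty$, the points

$$(a_j^k,\lambda^k+\beta e_j^k)\quad\text{and}\quad(\bar a_j^k,p_j^k)$$

of $\mathcal G_j$ are near its points $(a_j^\infty,\lambda^\infty+\beta e_j^\infty)$ and $(a_j^\infty,\lambda^\infty)$, respectively. Apply (3.10) to both, and compare the two resulting points by Lemma 2.1:

$$0\le\big(2\beta(e_j^k+r_j^k)-\beta e_j^\infty\big)^T(-2d_j^k)=4\mu_j^k+2\beta(e_j^\infty)^Td_j^k.\tag{3.11}$$

Choose $\delta>0$ such that (3.11) holds for all $1<j<m$ when $\|v^k-v^\infty\|_D\le\delta$.

Let $w^\infty\in\mathcal W^*$ have images $a^\infty$ and multiplier $\lambda^\infty$. Then

$$v^\infty-v(w^\infty)=(e_2^\infty,\dots,e_{m-1}^\infty,0,0).$$

Using (3.8) with $v^*=v(w^\infty)$, then (3.5) and (3.11), we obtain for such $k$

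$$\|v^{k+1}-v^\infty\|_D^2-\|v^k-v^\infty\|_D^2\le-2\beta\sum_{1<j<m}(e_j^\infty)^Td_j^k\le4\mu^k.$$

Given $0<\epsilon<\delta$, by (3.9) there is $k_0\ge1$ with

$$\|v^{k_0}-v^\infty\|_D^2+4\sum_{k\ge k_0}\mu^k\le\epsilon^2.$$

Induction gives $\|v^k-v^\infty\|_D\le\epsilon$ for all $k\ge k_0$. Thus $v^k\to v^\infty$, and $\omega^k\to(a^\infty,\lambda^\infty)$. □

If every $A_i$ has full column rank, these statements hold for the vectors $\bar x_i^k$ themselves.

## 4 Convergence rate in an ergodic sense

**Theorem 4.1** *Let $\tilde w_t=\frac1{t+1}\sum_{k=0}^t\bar w^k$. Then $\tilde w_t\in\mathcal W$ and*

$$\theta(\tilde u_t)-\theta(u)+(\tilde w_t-w)^TF(w)\le\frac{\|v^0-v(w)\|_D^2}{2(t+1)}\qquad\forall w\in\mathcal W.$$

**Proof.** By Lemma 3.2, the second line of (3.6) is nonnegative for every $k\ge0$. Drop it, sum over $k=0,\dots,t$, and use the convexity of $\theta$ and $\mathcal W$. □

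For $m=3$, $A_2=A_3=I$ and a point $w$ satisfying $Ax+y+z=b$, the numerator is

$$\beta\|(y^0-y)+(z^0-z)\|^2+\beta\|z^0-z\|^2+\tfrac1\beta\|\lambda^0-\lambda\|^2.$$

This is the constant obtained for (1.3) in [5, Theorem 4.1].

## 5 Convergence rate in the non-ergodic sense

By (3.4), $\bar w^k$ is a saddle point if $r_m^k=0$ and $p_i^k=\bar\lambda^k$ for all $i$. These quantities therefore provide a stopping test.

**Theorem 5.1** *Let $w^*\in\mathcal W^*$ and $R=\|v^0-v(w^*)\|_D$. For every $t\ge1$ there is $k\in\{1,\dots,t\}$ such that*

$$\|v^k-v^{k+1}\|_D^2\le\frac{R^2}t,\qquad\|r_m^k\|^2\le\frac{R^2}{\beta t},\qquad\max_i\|p_i^k-\bar\lambda^k\|^2\le\frac{(m-1)\beta R^2}t.$$

**Proof.** The first bound follows from (3.9). The others follow from (3.3), the Cauchy–Schwarz inequality, and

$$\|v^k-v^{k+1}\|_D^2=\beta\sum_{j\ge2}\|d_j^k\|^2+\beta\|r_m^k\|^2.\qquad\square$$

## 6 The least number of subproblems

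A **linear splitting scheme** has a fixed list $i(1),\dots,i(N)$ of blocks, in which every block occurs. In iteration $k=0,1,\dots$, its $\nu$-th call solves

$$\min\Big\{\theta_{i(\nu)}(x)+\frac{\rho_\nu^k}2\|A_{i(\nu)}x-\xi_\nu^k\|^2\ \Big|\ x\in\mathcal X_{i(\nu)}\Big\}$$

and returns the image of a minimizer. The center $\xi_\nu^k$ is a linear combination of $b$, some starting vectors, and all images returned so far. The scalar coefficients and the weights $\rho_\nu^k>0$ may depend on $k$ and $\nu$, but not on the problem or its dimension.

For each block, one fixed call is designated to report its iterate. In this section the reported image is denoted by $a_i^k$. The direct extension, the method (1.3), and the method (3.1)–(3.2) are all of this type, with the predictors as their reported iterates.

For the lower bound, a weak form of faithfulness is enough. We call a scheme **faithful** if, for each pair $\{i,j\}$, there are a penalty $\beta_{ij}>0$ and an order of the three ADMM steps with the following property. When the other blocks are absent, $b=0$, and all starting vectors are zero, the scheme and this ADMM produce the same $a_i^k$ and $a_j^k$ for all $k$. Different pairs may use different penalties and orders.

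**Theorem 6.1** *Suppose that a faithful linear splitting scheme, started from zero, satisfies $a_i^k\to A_ix_i^*$ on every problem that has a unique solution, linear or convex quadratic $\theta_i$, subspaces $\mathcal X_i$, and matrices $A_i$ of full column rank. Then at most two blocks occur exactly once in its list. Hence $N\ge2m-2$.*

**Proof.** Suppose that three blocks occur once. Number them $1,2,3$ in their order in the list, and make all other blocks absent. Take $b=0$ and start from zero.

For the call to block $i$, let $p_i^k$ be its weight times the difference between its center and $a_i^k$. Then $(a_i^k,p_i^k)\in\mathcal G_i$ and

$$p_i^k=-\sum_{j=1}^3\sum_{n\le k}G_{ij}(k,n)\,a_j^n.\tag{6.1}$$

The numbers $G_{ij}(k,n)$ do not depend on the problem, and $G_{ij}(k,k)=0$ for $j>i$.

*Step 1: the pairs determine all coefficients.* Fix a pair and write $\beta=\beta_{ij}$. Name its blocks so that its ADMM solves $i$ before $j$. An initial multiplier update has no effect, so there are only two cases. With $a_j^{-1}=0$, the vectors $p$ belonging to the ADMM subproblems are

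$$\begin{array}{lll}\text{order }(i,j,\lambda):&p_j^k=-\beta\sum_{n\le k}(a_i^n+a_j^n),&p_i^k=p_j^k+\beta(a_j^k-a_j^{k-1});\\[4pt]\text{order }(i,\lambda,j):&p_i^k=-\beta\sum_{n\le k}(a_i^n+a_j^{n-1}),&p_j^k=p_i^k-\beta(a_i^k+a_j^k).\end{array}\tag{6.2}$$

In both cases, every ADMM center $a+p/\beta$ after the first contains the most recent output with coefficient $-1$ or $-2$.

Fix $K$, make the third block absent, and take $A_i=A_j=I$ and $\mathcal X_i=\mathcal X_j=\mathbb R^{2K}$. We use the tridiagonal construction familiar from first-order complexity bounds. Let $T$ have $\frac12$ on the diagonal, $\frac14$ next to it, and zeros elsewhere. Then $0\prec T\prec I$. With $f=(1,0,\dots,0)^T$, set

$$\theta_j(x)=\tfrac\beta2x^T(T^{-1}-I)x,\qquad\theta_i(x)=\theta_j(x)-\beta f^TT^{-1}x.$$

The ADMM subproblems map a center $\xi$ to $T\xi+f$ for block $i$, and to $T\xi$ for block $j$. By induction, for $n\le2K$, the last nonzero coordinate of the $n$-th output is the $n$-th one. These $2K$ outputs are linearly independent.

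The scheme has the same outputs. Both (6.1) and (6.2) express the gradients at these outputs as combinations of them, so their coefficients agree for $k<K$. Since $K$ is arbitrary, they agree for all $k$.

In (6.2), $p_j^k$ involves $a_i^k$, so $i<j$. The coefficients $G_{ii}(k,k)$ show that $\beta_{12}=\beta_{13}=\beta_{23}=:\beta$. For formal power series $a(q)=\sum_ka^kq^k$, relation (6.1) therefore reads, on every three-block problem,

$$(1-q)\,p_i(q)=-\beta\sum_{j=1}^3g_{ij}(q)\,a_j(q),\tag{6.3}$$

where

$$g_{ii}=1,\qquad g_{ij}=q(2-q)^{1-\varepsilon_{ij}},\qquad g_{ji}=(2-q)^{\varepsilon_{ij}}\qquad(i<j).$$

Here $\varepsilon_{ij}=0$ for the first order in (6.2), and $\varepsilon_{ij}=1$ for the second.

*Step 2: the orders must be compatible.* Take unconstrained scalar blocks with $A_i=1$ and $\theta_i(x)=\frac12(x-\gamma_i)^2$, where $\gamma=(1,-1,0)^T$. The unique solution is $\gamma$. By hypothesis $a^k\to\gamma$, and so $p^k=a^k-\gamma\to0$.

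Write $g(q)=\mathbf 1\mathbf 1^T+(1-q)S(q)$. The matrix $S$ is polynomial and $S(1)=-g'(1)$. For $\eta=(0,-1,1)^T$, equation (6.3) gives

$$\eta^Tp(q)=-\beta\,\eta^TS(q)a(q).$$

Letting the coefficient index tend to infinity yields $\eta^Tg'(1)\gamma=0$. Since $g_{ij}'(1)=-g_{ji}'(1)=\varepsilon_{ij}$ for $i<j$, this says

$$\varepsilon_{12}+\varepsilon_{23}-\varepsilon_{13}=0.$$

With $h=q(2-q)$, it follows that

$$g_{ij}g_{ji}=h\ \ (i\ne j),\qquad g_{12}g_{23}g_{31}=h^2,\qquad g_{21}g_{32}g_{13}=h.\tag{6.4}$$

*Step 3: divergence.* We use a symmetric variant of the example in [2]. Let $A_1,A_2,A_3\in\mathbb R^3$ be unit vectors with $A_i^TA_j=\kappa=16/17$ for $i\ne j$. Their Gram matrix is positive definite. Let $\mathcal X_i=\mathbb R$ and $\theta_i(x)=-\gamma_ix$. For every $\gamma\in\mathbb R^3$, the unique solution is zero.

Write $a_i^k=A_ix_i^k$. The optimality conditions are $A_i^Tp_i^k=-\gamma_i$, so (6.3) becomes

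$$\beta M(q)x(q)=\gamma,\qquad M_{ij}(q)=A_i^TA_j\,g_{ij}(q).$$

By hypothesis $\{x^k\}$ is bounded, so $x(q)$ converges for complex $|q|<1$. This holds for every $\gamma$. Hence $M(q)$ is invertible throughout the open unit disc.

On the other hand, (6.4) gives

$$\det M=1-3\kappa^2h+\kappa^3(h+h^2)=\kappa^3\Big(h^2-\frac{35}{16}h+\frac{4913}{4096}\Big).$$

This vanishes at $h=(70-\mathrm i\sqrt{13})/64$. Since $h=1-(1-q)^2$, that value is attained at

$$q_0=1-\frac{1+\mathrm i\sqrt{13}}{8\sqrt2},\qquad|q_0|^2=1-\frac{\sqrt2}8+\frac7{64}<1.$$

This is a contradiction. At most two blocks occur once, so $N\ge2+2(m-2)$. □

The last test problem can also be written with the constraint $Ax+y+z=0$ of [5], by taking $\mathcal Y$ and $\mathcal Z$ to be lines.

Call a scheme *convergent* if, on every problem satisfying (A1) and (A2), the distance from $(a_1^k,\dots,a_m^k)$ to the set of optimal images tends to zero.

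**Corollary 6.1** *For every $m\ge2$, the least number of subproblems per iteration of a faithful, convergent linear splitting scheme is $2m-2$.*

**Proof.** Theorem 6.1 gives the lower bound. By Theorems 3.1 and 3.3(i), the method (3.1)–(3.2) attains it. □

## 7 Conclusions

An extension of ADMM can remain ADMM on every pair of blocks and still converge, in the sense of Corollary 6.1. Among linear splitting schemes, the price is exactly one extra subproblem for each block beyond the second. For three blocks, the change (1.3) followed by a proximal step with a saved remainder is optimal in this sense.

Three points are not settled here. We have proved that the primal images have a single limit only in the cases of Theorem 3.3(iii). The bound of Theorem 5.1 concerns the best iterate, and we have no rate for the last one. The lower bound does not cover problem-dependent coefficients, or lists of subproblems that change between iterations.

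## Appendix. When is the correction a backward Gauss–Seidel sweep?

Suppose that $\theta_j$ is linear and $\mathcal X_j=\mathbb R^{n_j}$ for a middle block $j$. For $k\ge1$, relations (3.4) and (3.7) give

$$A_j^T(\lambda^k-\beta r_j^k)=\nabla\theta_j=A_j^T(\lambda^k+\beta e_j^k).$$

Thus $A_j^T(r_j^k+e_j^k)=0$. By (3.2a),

$$c_j^k=\Big(b-\sum_{i<j}\bar a_i^k-\sum_{i>j}a_i^{k+1}\Big)+(r_j^k+e_j^k).$$

The last term does not affect the minimizers of (3.2b), so

$$x_j^{k+1}\in\operatorname{Argmin}_{x_j}\ \mathcal L_\beta(\bar x_1^k,\dots,\bar x_{j-1}^k,x_j,x_{j+1}^{k+1},\dots,x_m^{k+1},\lambda^{k+1}).$$

If all middle blocks are of this kind, then from the second iteration on the method runs through the cycle

$$x_{m-1},\dots,x_2,\ x_1,\ x_2,\dots,x_m,\ \lambda.$$

This is the sGS-type ADMM of [7], with groups $(x_1,\dots,x_{m-1})$ and $x_m$ and unit dual step. For other middle blocks, the remainders $e_j^k$ supply the inequality of Lemma 3.2, and no linear or quadratic structure is needed.
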